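# Reconstruction of Networks of Modulated Processes up to an Entropy Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— The non causal Wiener filter of a network of cyclostationary processes connects only parents, children and spouses (kins). The reconstruction methods built on this fact need an integer period. In this article periodicity is replaced by a bound on entropy. The network is fully observed and has zero mean. Its covariance has known upper and lower bounds, and it obeys a known sub-Gaussian concentration bound. Its links and noises are modulated by an unknown, unobserved ergodic system of entropy $h$. For almost every initial state, a polynomial-time statistic of a single record asymptotically separates non-kin pairs from all pairs whose information rate exceeds $Ch$. When $h=0$, which covers non-integer periods, incommensurate periods and chirps, a small enough threshold recovers the support of the Wiener filter exactly. Conversely, with non-Gaussian noise, every ergodic system with $h>0$ can conceal a link of rate at least $\min(h,1)/7$. For Gaussian networks one can take $C=2$. In the finite-record form of the theorem, this constant is optimal in the worst case over model families and condition numbers.**

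## I. INTRODUCTION

Switching converters, rotating machines and seasonal systems have couplings that vary in time. The variation is seldom locked to the sampling clock. Periods are not whole numbers of samples, components run at incommensurate rates, and speeds drift. The structure of such a system must be inferred from one record, in which no operating condition need recur exactly.

Talukdar, Prakash, Materassi and Salapaka [1, Theorem 5.1], extending [2], proved that the Wiener filter of a cyclostationary network vanishes between nodes that are not kins. They compute the filter from blocks of one period, and note that this confines the method to integer periods. Later work [3], [4] keeps that restriction.

The restriction matters. Let $x_3=e_3$ and $x_k(t)=\cos(2\pi t/T)x_3(t)+e_k(t)$ for $k=1,2$, with independent unit white noises and irrational $T$. Along every arithmetic progression the cosine averages to $0$ and its square to $1/2$. Blocking with any fixed length therefore misses both true edges and joins the non-kin nodes 1 and 2.

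In this article the time variation is measured by its entropy, and a link by its information rate. For well-conditioned networks with sub-Gaussian concentration, the following results are proved.

- Theorem 5.1 is a finite-record kin theorem for arbitrary time variation, in terms of the description length of one node's filter.
- Theorem 5.2 gives one procedure for all ergodic modulations, valid for almost every initial state. Its resolution is proportional to the entropy $h$.
- Theorem 6.1 shows that the finite-record Gaussian threshold $2h$ is exact in the worst case.
- Theorem 6.2 shows that, when non-Gaussian noise is allowed, the order $h$ is optimal for every ergodic modulating system with $0<h\le1$.

Sections II and III give definitions and the model. Section IV treats Wiener filtering on a finite record. Section V contains the reconstruction theorems and their relation to earlier work. Section VI gives explicit rates and the two converses, and Section VII concludes.

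Notation:

$A'$: transpose of $A$

$\|A\|$, $\|A\|_F$: operator and Frobenius norms

$A\succeq B$: $A-B$ is positive semidefinite

$\log$: natural logarithm

$C$: a positive constant depending only on the bounds $\beta,\sigma$ defined below, which may change from line to line

## II. DEFINITIONS

*Definition 1 (Kins):* Two distinct nodes of a directed graph are kins if one is a parent of the other or they have a common child.

*Definition 2 (Driver and Entropy):* A driver is an invertible, ergodic, measure-preserving map $S$ of a standard probability space $(\Omega,\mu)$. For a finite partition $\mathcal P$, let $\mathcal P_b$ be the common refinement of $S^{-t}\mathcal P$, $0\le t<b$. The entropy of the driver is

$$h:=\sup_{\mathcal P}\ \lim_{b\to\infty}\frac1b\sum_{P\in\mathcal P_b}\mu(P)\log\frac1{\mu(P)}.$$

The following drivers have zero entropy:

- a cyclic shift of $T$ points, which gives an integer period;
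- an ergodic rotation of a compact abelian group, which gives real periods, commensurate or not;
- the torus map $(\theta,\phi)\mapsto(\theta+\alpha,\phi+\theta)$ with irrational $\alpha$, which gives a chirp.

Random Markov switching has positive entropy.

*Definition 3 (Regular Process):* A real zero-mean process is $\sigma$-regular if

$$E\exp\big(y'My-E[y'My]\big)\le\exp\big(\sigma^2\|M\|_F^2\big)$$

for every finite vector $y$ of its distinct samples and every symmetric $M$ with $\|M\|\le1/\sigma$.

*Lemma 2.1:* Let $x=G\zeta$, where $G$ is a bounded operator and the $\zeta_k$ are independent, with zero mean and $E\exp(\zeta_k^2/a^2)\le2$. Then $x$ is $\sigma$-regular with $\sigma=ca^2\|G\|^2$, where $c$ is absolute.

*Proof:* The Hanson–Wright inequality [5], in its moment generating form, states that $\zeta$ is $ca^2$-regular. Write $y=G_0\zeta$, where $G_0$ consists of rows of $G$. Both norms of $G_0'MG_0$ are at most $\|G\|^2$ times those of $M$. Truncate $G_0$ to finitely many columns and pass to the limit by Fatou's lemma. ■

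In particular, a Gaussian process with bounded covariance operator is regular.

## III. LINEAR DYNAMIC GRAPHS

Let $V=\{1,\dots,m\}$. An operator $A$ on $\ell^2(V\times\mathbb Z)$ has blocks $A_{ji}$ with entries $A_{ji}(t,t')$.

*Definition 4 (Linear Dynamic Graph):* A Linear Dynamic Graph (LDG) is a system $x=Hx+e$ with the following properties.

- $H$ is bounded, $H_{jj}=0$, and $I-H$ has a bounded inverse.
- The processes $e_j$ are real, have zero mean and are mutually uncorrelated. Their covariance operators $R_j$ are bounded and have bounded inverses.

Its graph has an edge $i\to j$ when $H_{ji}\ne0$. The covariance operator of $x$ is $\Sigma$, and

$$K:=\Sigma^{-1}=(I-H)'\,\mathrm{diag}(R_j^{-1})\,(I-H).\tag{1}$$

The LDG is $\beta$-conditioned if $\beta^{-1}I\preceq\Sigma\preceq\beta I$.

The well-posed, topologically detectable LDGs of [1] are the case in which $H$ and the $R_j$ commute with a shift by $T$ and are rational after blocking. Every LDG is $\beta$-conditioned for some integer $\beta$. From now on all LDGs are $\beta$-conditioned and their outputs are $\sigma$-regular.

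*Definition 5 (Driven LDG):* A driven LDG is a family of LDGs indexed by the states $\omega$ of a driver, with common $\beta$ and $\sigma$, such that

$$K^\omega_{jk}(t,t+s)=f_{jks}(S^t\omega)$$

for measurable functions $f_{jks}$.

By (1), this holds whenever the entries of $H$ and $R_j^{-1}$ have the same form. No continuity is required, so hard switching is allowed. The observer knows none of $S$, $\omega$ and $f$.

## IV. NON CAUSAL WIENER FILTERING

The algebraic part of the kin theorem needs neither periodicity nor regularity. The argument is that of [1], [2]; see [6] for inverse covariance operators of nonstationary series.

*Lemma 4.1:* The Wiener estimate of $x_j$ from the other nodes is $\sum_{i\neq j}W_{ji}x_i$, with unique coefficients $W_{ji}=-K_{jj}^{-1}K_{ji}$. If $i$ and $j$ are not kins, then $W_{ji}=0$.

*Proof:* The error is $K_{jj}^{-1}\sum_kK_{jk}x_k$. Its cross covariance with $x_i$, $i\neq j$, is $K_{jj}^{-1}(K\Sigma)_{ji}=0$, so the estimate is the orthogonal projection. Uniqueness follows from $\Sigma\succeq\beta^{-1}I$.

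By (1), $K_{ji}=\sum_k[(I-H)_{kj}]'R_k^{-1}(I-H)_{ki}$. A nonzero term requires $k$ to be $j$ or a child of $j$, and also $i$ or a child of $i$. Then $i$ and $j$ are kins. ■

The difficulty is that only one draw of the record $X=(x_k(t))_{k\in V,\,1\le t\le n}$ is available. Let $\Sigma_n$ be its covariance, and fix distinct nodes $i,j$.

*Definition 6 (Rows):* A row is a matrix $A=[A_1\ \cdots\ A_m]$ with $n\times n$ blocks. It is admissible if $A_j$ is symmetric, $A_j\succeq I/(2\beta)$ and $\|A\|\le2\beta$. Its filter is $W(A):=(-A_j^{-1}A_k)_{k\ne j}$. Its loss and distortion are

$$\ell_A:=\tfrac12(AX)'A_j^{-1}(AX)-\tfrac12\log\det A_j,$$

$$\Delta(A):=\sum_{t=1}^n\sum_{k\in V}\sum_{t'\in\mathbb Z}\big(A_k(t,t')-K_{jk}(t,t')\big)^2,$$

where $A$ is padded with zeros outside the record. Setting $A_i$ to zero gives a row $A^{(i)}$, which is admissible if $A$ is.

Let $A^*$ be the $j$-th block row of $\Sigma_n^{-1}$. Then $W(A^*)$ is the Wiener filter of the record, and $(A_j^*)^{-1}$ is its error covariance. Let $A^\circ$ be the corresponding row for the record without node $i$, with $A_i^\circ=0$. Both rows are admissible.

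*Definition 7 (Information Rate):*

$$J_{ji}^{(n)}:=\frac1{2n}\log\frac{\det A_j^*}{\det A_j^\circ},\qquad J_{ji}:=\liminf_{n\to\infty}J_{ji}^{(n)}.$$

This is a measure of conditional linear dependence in the sense of [7]. For Gaussian data it is the mutual information per sample between nodes $i$ and $j$ given the others.

Put $Z_A:=\ell_A-\ell_{A^*}$ and $D(A):=EZ_A$.

*Lemma 4.2:* We have $D(A^\circ)=nJ_{ji}^{(n)}$. For admissible $A$,

$$\|A-A^*\|_F^2+\|W(A)-W(A^*)\|_F^2\le CD(A),\qquad D(A)\le C\Delta(A).\tag{2}$$

*Proof:* Let $F=A_j^{-1}A$ and $F^*=(A_j^*)^{-1}A^*$. The $j$-th block of $A^*\Sigma_n$ is $I$ and its other blocks vanish. The $j$-th block of $F-F^*$ vanishes. Hence

$$(F-F^*)\Sigma_n(F^*)'=0,\qquad F^*\Sigma_n(F^*)'=(A_j^*)^{-1}.$$

Thus $E\ell_{A^*}=\frac n2-\frac12\log\det A_j^*$. The same formula holds for $A^\circ$, which proves the first claim. Moreover,

$$2D(A)=\mathrm{tr}\big[A_j(F-F^*)\Sigma_n(F-F^*)'\big]+\sum_k(\alpha_k-1-\log\alpha_k),$$

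where the $\alpha_k\in[1/(2\beta^2),2\beta^2]$ are the eigenvalues of $(A_j^*)^{-1/2}A_j(A_j^*)^{-1/2}$.

Up to factors depending on $\beta$, the trace equals $\|F-F^*\|_F^2=\|W(A)-W(A^*)\|_F^2$ and the sum equals $\|A_j-A_j^*\|_F^2$. The identity

$$A-A^*=A_j(F-F^*)+(A_j-A_j^*)F^*$$

then shows that $D(A)$ is within constant factors of $\|A-A^*\|_F^2$.

Split rows $1,\dots,n$ of the $j$-th block row of $K$ into the columns $K_{\rm in}$ inside the record and $K_{\rm out}$ outside it. From $K\Sigma=I$ we get $A^*=K_{\rm in}+K_{\rm out}\Sigma_{\rm out,in}\Sigma_n^{-1}$. Therefore

$$\|A^*-K_{\rm in}\|_F\le\beta^2\|K_{\rm out}\|_F.\tag{3}$$

Since $\Delta(A)=\|A-K_{\rm in}\|_F^2+\|K_{\rm out}\|_F^2$, the last claim follows. ■

*Lemma 4.3:* There is $C_1=C_1(\beta,\sigma)\ge1$ such that the following hold for every admissible $A$, with $\lambda_0:=1/(2C_1)$.

1. If $0<\lambda\le\lambda_0$, then $Ee^{-\lambda Z_A}\le e^{-\lambda D(A)/2}$. If $x$ is Gaussian, then $Ee^{-Z_A}=1$.
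2. For $u>0$ and $0<\varepsilon\le1$, each of the following inequalities fails with probability at most $e^{-u}$:

$$Z_A\le2D(A)+C_1u,\qquad Z_A\ge(1-\varepsilon)D(A)-C_1u/\varepsilon.$$

*Proof:* Up to an additive constant, $Z_A=X'MX$ with $M=\frac12(F'A-(F^*)'A^*)$. This matrix is symmetric, $\|M\|\le C$, and $\|M\|_F^2\le CD(A)$ by (2). Regularity gives, for a suitable $C_1$,

$$Ee^{s(Z_A-D(A))}\le e^{C_1s^2D(A)}\qquad(|s|\le1/C_1).$$

Taking $s=-\lambda$ proves the first claim. Markov's inequality with $s=1/C_1$ and $s=-\varepsilon/C_1$ proves part 2.

With the other nodes fixed, $(2\pi)^{-n/2}e^{-\ell_A}$ is a probability density in the record of node $j$. For Gaussian $x$ and $A=A^*$ it is the true conditional density. Hence $Ee^{-Z_A}=1$. ■

## V. NETWORK RECONSTRUCTION

*Definition 8 (Codebook):* A codebook is a finite list $\mathcal C$ of admissible rows, with lengths satisfying $\sum_{A\in\mathcal C}e^{-\mathrm{len}(A)}\le1$. For $\lambda>0$ define

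$$\Lambda_{ji}:=\min_{A\in\mathcal C}\Big\{\ell_{A^{(i)}}+\frac{\mathrm{len}(A)}\lambda\Big\}-\min_{A\in\mathcal C}\Big\{\ell_A+\frac{\mathrm{len}(A)}\lambda\Big\}.\tag{4}$$

Let $\hat A$ attain the second minimum.

*Theorem 5.1:* Consider a $\beta$-conditioned, $\sigma$-regular LDG with arbitrary time variation. Let $0<\lambda\le\lambda_0$, or let the LDG be Gaussian and $\lambda=1$. Suppose the codebook has an entry of length at most $B$ and distortion at most $\Delta$. For $u>0$ and $0<\varepsilon\le1$, the following hold with probability at least $1-5e^{-u}$.

(a) If $W_{ji}=0$, in particular if $i$ and $j$ are not kins, then

$$\Lambda_{ji}\le\frac{B+u}\lambda+C(\Delta+u).$$

(b) In all cases,

$$\Lambda_{ji}\ge(1-\varepsilon)nJ_{ji}^{(n)}-\frac{B+u}\lambda-C\Big(\Delta+\frac u\varepsilon\Big).$$

(c) If $\lambda\le\lambda_0$, then

$$\|W(\hat A)-W(A^*)\|_F^2\le C\Big(\frac{B+u}\lambda+\Delta\Big).$$

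*Proof:* Write (4) as $\Phi_i-\Phi$, and call the given entry $\bar A$. Let $\theta=1/2$ if $\lambda\le\lambda_0$, and $\theta=0$ otherwise. By Lemma 4.3,

$$E\sum_{A\in\mathcal C}\exp\big(-\mathrm{len}(A)-\lambda Z_A+\lambda\theta D(A)\big)\le1.$$

Except with probability $e^{-u}$, every term of the sum is at most $e^u$. The term for $\hat A$ gives

$$\Phi\ge\ell_{A^*}+\theta D(\hat A)-u/\lambda.\tag{5}$$

The proof of Lemma 4.3 uses only the covariance bounds and regularity of the record, and both survive the deletion of node $i$. The same argument for the reduced record gives, except with probability $e^{-u}$,

$$\Phi_i\ge\ell_{A^\circ}-u/\lambda.\tag{6}$$

Apply part 2 of Lemma 4.3 to $\bar A$, $\bar A^{(i)}$ and $A^\circ$, and use Lemma 4.2. Except with probability $3e^{-u}$,

$$\Phi\le\ell_{A^*}+B/\lambda+C(\Delta+u),\tag{7}$$

$$\Phi_i\le\ell_{A^*}+B/\lambda+C\big(\Delta(\bar A^{(i)})+u\big),\tag{8}$$

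$$\ell_{A^\circ}-\ell_{A^*}\ge(1-\varepsilon)nJ_{ji}^{(n)}-Cu/\varepsilon.\tag{9}$$

If $W_{ji}=0$, then $K_{ji}=0$ and so $\Delta(\bar A^{(i)})\le\Delta$. Thus (5) and (8) give (a). Inequalities (6), (7) and (9) give (b). Finally, (5) and (7) bound $D(\hat A)$, and (2) gives (c). ■

The constants do not depend on $m$, and only the $j$-th block row of $K$ has to be described. The rest of the network may vary arbitrarily within the bounds $\beta,\sigma$.

*Corollary 5.1:* For each $n$, consider two classes of $\beta$-conditioned Gaussian LDGs, with $W_{ji}=0$ in class 0 and $J_{ji}^{(n)}\ge J$ in class 1. Suppose a codebook represents the members of class $k$ with length at most $h_kn+o(n)$ and distortion $o(n)$, uniformly. If

$$J>h_0+h_1,$$

then the test $\Lambda_{ji}>n\tau$, with $\lambda=1$ and $h_0<\tau<J-h_1$, has exponentially small error probability, uniformly over both classes.

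*Proof:* Use (a) and (b) with small fixed $\varepsilon$ and $u=\varepsilon^2n$. ■

We next build one codebook for all drivers. A *dictionary* consists of a block length $b$ and finitely many admissible $b\times mb$ rows with rational entries, called words. The words carry positive rational weights of sum at most one. Encode dictionaries in binary by listing all these numbers, and keep those that need at most $\log_2n$ bits. There are fewer than $2n$ of them, and each has $b\le n$.

An entry of the codebook $\mathcal U_n$ is formed as follows. Choose a dictionary and one of the $b$ ways of cutting $\mathbb Z$ into consecutive blocks of length $b$. Place a word on each block contained in $[1,n]$. On the fewer than $2b$ remaining times, use the identity for $A_j$ and zero for the other blocks. The resulting row is block diagonal in time, hence admissible. Give it the length

$$\log(2n^2)+\sum_{\text{blocks}}\log(1/\text{weight of the word}).$$

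These lengths satisfy Definition 8. For a fixed dictionary and cut, both minima in (4) separate over the blocks. So $\Lambda_{ji}$ is computed with polynomially many arithmetic operations and logarithms.

*Lemma 5.1:* Consider a driven LDG whose driver has entropy $h<\infty$. For almost every $\omega$, every $\eta>0$ and all large $n$, the codebook $\mathcal U_n$ has an entry of length at most $(h+\eta)n$ and distortion at most $\eta n$.

*Proof:* The vector $f=(f_{jks})_{k,s}$ takes values in $\ell^2$ and has norm at most $\beta$. Fix an integer $\kappa\ge1$ and choose a finite partition $\mathcal P$ with

$$\int\|f-E_\mu(f\mid\mathcal P)\|^2d\mu\le\kappa^{-2}.$$

Let $U(\omega)$ be the $j$-th block row of $K^\omega$, with rows and columns restricted to the times $0,\dots,b-1$. It satisfies $\|U\|\le\beta$ and $U_j\succeq I/\beta$. By convexity, so do its averages over the cells of $\mathcal P_b$ of positive measure. Take these averages as words, and the measures of the cells as weights.

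Let $g(\omega)$ be the distortion, on rows $0,\dots,b-1$, of the word whose cell contains $\omega$. Row $t$ is $f(S^t\omega)$, and $\mathcal P_b$ refines $S^{-t}\mathcal P$. Counting the columns inside and outside the block separately gives

$$\int g\,d\mu\le b\kappa^{-2}+\sum_{k,s}\min(|s|,b)\int f_{jks}^2\,d\mu.$$

The last sum is $o(b)$ by dominated convergence.

Put $c(\omega)=\log(1/\text{weight})+\kappa g(\omega)$. By Definition 2, $\int c\,d\mu<b(h+2/\kappa)$ for some large $b$. Round the words and weights to rationals, finely enough to keep this strict inequality. The factor 2 in Definition 6 leaves room for this. The resulting dictionary is available for all large $n$.

By the ergodic theorem, for almost every $\omega$ and all large $n$,

$$\sum_{t=1}^nc(S^t\omega)\le nb(h+2/\kappa).$$

Some residue class of $t$ modulo $b$ therefore contributes at most $n(h+2/\kappa)$. Start the blocks at those times. The leftover rows add at most $2b(\beta+1)^2$ to the distortion, so the resulting entry satisfies

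$$\mathrm{len}(A)+\kappa\Delta(A)\le n(h+3/\kappa)$$

for large $n$. Take $\kappa\ge(h+3)/\eta$. ■

*Theorem 5.2:* Consider a $\beta$-conditioned, $\sigma$-regular driven LDG whose driver has entropy $h<\infty$. Use the codebook $\mathcal U_n$, with $\lambda$ as in Theorem 5.1. For almost every $\omega$, almost surely,

$$\limsup_{n\to\infty}\frac{\Lambda_{ji}}n\le\frac h\lambda\quad\text{if }W_{ji}=0,$$

$$\liminf_{n\to\infty}\frac{\Lambda_{ji}}n\ge J_{ji}-\frac h\lambda\quad\text{and}\quad J_{ji}>0\quad\text{if }W_{ji}\ne0.$$

In particular, non-kin pairs are separated from all pairs with $J_{ji}>2h/\lambda$.

*Proof:* Apply Theorem 5.1 to the entries from Lemma 5.1, with $u=2\log n$. The Borel–Cantelli lemma, followed by $\eta,\varepsilon\downarrow0$ along a sequence, gives both bounds on $\Lambda_{ji}/n$.

Let $p=\int\sum_sf_{jis}^2\,d\mu$. If $p=0$, then $W_{ji}=0$ for almost every $\omega$. Suppose $p>0$. Since $\|K_{\rm out}\|_F^2\le\Delta(A)$ for every $A$, Lemma 5.1 gives $\|K_{\rm out}\|_F^2=o(n)$. By (3) and the ergodic theorem, $\|A_i^*\|_F^2/n\to p$. As $A_i^\circ=0$, Lemma 4.2 yields $J_{ji}\ge p/C$. ■

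*Corollary 5.2:* In Theorem 5.2 let $h=0$, and let $\tau>0$ be smaller than $J_{ji}$ for every pair with $W_{ji}\neq0$. For almost every $\omega$, almost surely and for all large $n$,

$$\Lambda_{ji}>n\tau\iff W_{ji}\ne0,$$

and every such pair consists of kins. If $\lambda\le\lambda_0$, then also $\|W(\hat A)-W(A^*)\|_F^2/n\to0$.

*Proof:* The first assertion is Theorem 5.2 with Lemma 4.1. The second follows from Theorem 5.1(c) by the same Borel–Cantelli argument. ■

The reconstruction procedure is as follows.

1. For node $j$, choose a codebook. Use $\mathcal U_n$ if nothing is known about the modulation.
2. Compute $\Lambda_{ji}$ from (4) for every $i\ne j$.
3. Add the edge $\{i,j\}$ if $\Lambda_{ji}>n\tau$, where $\tau>h/\lambda$.
4. Repeat for all nodes.

Blocking as in [1] corresponds to a single filter repeated in every period. The procedure above estimates no period. Like [1], it retains spouse links and gives no directions.

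Doddi et al. [3], [4] prune spouse links for a structured class of physical networks with integer period. Tugnait [8] gives recovery guarantees for stationary Gaussian series with vector nodes, the form that blocking produces. Outside the periodic case, Basu and Subba Rao [6] learn graphs under local stationarity. Tran et al. [9] treat independent Gaussian samples whose covariance is constant on known blocks. None of these guarantees covers a general unknown driver.

The method of Theorem 5.1 is minimum description length estimation, due to Barron and Cover [10], with a tempered loss as in [11]. Part (c) is a bound of that familiar type, and has a close analogue for Ising models observed once [12]. The principle that zero-entropy signals can be separated from noise goes back to Furstenberg [13]; see also [14]. The idea that a low-entropy confounder can explain only limited dependence is used in [15]. The contributions here are the entropy threshold for kin reconstruction, its attainment without knowledge of the driver, and the converses below.

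## VI. RESULTS

### A. Non-Integer and Drifting Periods

Theorem 5.2 gives no convergence rate. A structured codebook does. Let $\phi_1,\dots,\phi_p$ be unknown real phase sequences with

$$|\phi_k(t+1)-\phi_k(t)-1/T_k|\le\nu\le1,$$

where the periods $T_k$ are unknown positive reals and $\nu$ is known.

Suppose each node has at most $d$ kins, of unknown identity, and $K(t,t+s)=0$ for $|s|>L$. Suppose the remaining entries of row $(j,t)$ are known Lipschitz functions of an unknown $\vartheta\in[0,1]^p$ and of the phases modulo one at times $t-L,\dots,t+L$.

*Corollary 6.1:* For such $\beta$-conditioned, $\sigma$-regular LDGs and $0<\delta<1$, put

$$\tau=C'\Big(\nu^{2/3}+\frac{\log(mn/\delta)}n\Big).$$

With suitable codebooks and probability at least $1-\delta$, the procedure returns only kin pairs and returns every pair with $J_{ji}^{(n)}>4\tau$. Here $C'$ depends only on $\beta,\sigma,d,L,p$ and the Lipschitz constant.

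*Proof:* Specify the list of kins, in at most $m^d$ ways. Specify $\vartheta$, and also $\phi_k(0)$ and $1/T_k$ modulo one, to accuracy $n^{-2}$.

If $\nu>0$, interpolate each drift $\phi_k(t)-\phi_k(0)-t/T_k$ linearly. Round it down to a multiple of $\nu^{1/3}$ at times spaced $\nu^{-2/3}$ apart. Successive rounded values differ by at most one step, and they determine the drift to within $2\nu^{1/3}$.

For each specification realized by a network of the class, take one such network and enter its $K_{\rm in}$ in the codebook. With equal lengths,

$$B=O(\log(mn)+n\nu^{2/3}),\qquad\Delta=O(1+n\nu^{2/3}),$$

since $\|K_{\rm out}\|_F^2\le2L\beta^2$. Apply Theorem 5.1 to all pairs, with $\lambda=\lambda_0$, $\varepsilon=1/2$ and $u=\log(5m^2/\delta)$. ■

The bound does not depend on the periods. In contrast, the poly-periodic procedure of [1] uses blocks as long as their least common multiple.

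### B. Exactness of the Gaussian Threshold

A modulation of entropy $h_0$ can imitate a link of rate nearly $h_0$. A modulation of entropy $h_1$ can conceal a link of rate nearly $h_1$. We show that the two effects add.

*Theorem 6.1:* Let $h_0,h_1>0$ and $0<J<h_0+h_1$. There is $\beta$ such that, for all large $n$, there are classes $\mathcal N_0,\mathcal N_1$ of $\beta$-conditioned Gaussian LDGs on three nodes with these properties.

1. $|\mathcal N_k|\le e^{h_kn}$ for $k=0,1$.
2. Nodes 1 and 2 are not kins in $\mathcal N_0$, and $J_{21}^{(n)}\ge J$ in $\mathcal N_1$.
3. Every member has $K_{\rm out}=0$, and $K(t,t')=0$ for $|t-t'|>\log^2n$.
4. For any test based on the record, the largest error probabilities on the two classes add up to at least $1-o(1)$.

These classes have a codebook with lengths $h_kn+\log2$ and zero distortion. So the threshold in Corollary 5.1 cannot be lowered, even when the classes are known.

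The proof uses two lemmas. The first is a form of the spherical mean value identity of Ásgeirsson [16].

*Lemma 6.1:* Let $q$ be the first coordinate of a uniform unit vector in $\mathbb R^{b+1}$. Let $O$ be an independent uniform orthogonal $b\times b$ matrix. For $0<\rho\le1$ put

$$\Gamma_\rho=\begin{bmatrix}(1+\rho q)I&\rho\sqrt{1-q^2}\,O'\\ \rho\sqrt{1-q^2}\,O&(1-\rho q)I\end{bmatrix}.$$

Averaged over $(q,O)$, the laws $N(0,\Gamma_\rho)$ and $N(0,(1+\rho q)I_{2b})$ coincide.

*Proof:* For $y=(y_1,y_2)$,

$$y'\Gamma_\rho y=\|y\|^2+\rho\Big[q\big(\|y_1\|^2-\|y_2\|^2\big)+2\sqrt{1-q^2}\,y_2'Oy_1\Big].$$

Here $y_2'Oy_1$ has the law of $\|y_1\|\|y_2\|v_1$, where $v$ is a uniform unit vector in $\mathbb R^b$ independent of $q$. The vector $(q,\sqrt{1-q^2}\,v)$ is uniform on the unit sphere. The bracket has the law of its inner product with

$$\big(\|y_1\|^2-\|y_2\|^2,\ 2\|y_1\|\|y_2\|,\ 0,\dots,0\big),$$

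a vector of norm $\|y\|^2$. Hence $y'\Gamma_\rho y$ has the law of $(1+\rho q)\|y\|^2$, and the two mixtures have the same characteristic function. ■

The second is the soft covering lemma of Wyner [17] and Han and Verdú [18].

*Lemma 6.2:* Let the laws $P_\theta$ have densities $g_\theta$ with respect to a law $Q$, with $P_\theta(g_\theta>a)\le\eta$ for all $\theta$. For every prior $\pi$ and every $M$, there are $\theta_1,\dots,\theta_M$ such that $M^{-1}\sum_kP_{\theta_k}$ is within total variation $\eta+\frac12\sqrt{a/M}$ of $\int P_\theta\,d\pi$.

*Proof:* Draw the $\theta_k$ independently from $\pi$. The parts $g_\theta1\{g_\theta>a\}$ contribute at most $2\eta$ to the expected $L^1(Q)$ distance. The parts $g_\theta1\{g_\theta\le a\}$ have squared $L^2(Q)$ norm at most $a$. By independence and Cauchy–Schwarz, they contribute at most $\sqrt{a/M}$. ■

*Proof of Theorem 6.1:* For $0<r<1$ put

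$$a_0=\frac12\log\frac{1+r}{1-r},\qquad a_1=\frac12\log\frac1{1-r^2}.$$

As $r\to1$, both diverge and $a_1/a_0\to1$. We can therefore fix $r$ and $p_0,p_1>0$ with

$$p_0+p_1<1,\qquad p_0a_0<h_0,\qquad p_1a_1<h_1,\qquad(p_0+p_1)a_1>J.$$

*Construction.* Let $b=\lfloor\log^2n\rfloor$. Inside $[1,n]$, select disjoint blocks of $b$ consecutive times, $\lfloor p_kn/b\rfloor$ of type $k$ for $k=0,1$. Give each block an independent pair $(q,O)$, and let $\theta$ collect these pairs. Given $\theta$, the blocks are independent, and all samples outside them are independent standard normal.

On a block of type 0, set $x_1=w+e_1$ and $x_2=w+e_2$, where $e_1,e_2$ are independent white Gaussian noises of variance $(1-r)/r$. On a block of type 1, let $x_3$ be independent standard normal. The remaining laws are:

| | Hypothesis 0 | Hypothesis 1 |
|---|---|---|
| Type 0: $(x_3,w)$ | $N(0,\Gamma_1)$ | $N(0,(1+q)I)$ |
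| Type 1: $(x_1,x_2)$ | $N(0,(1+rq)I)$ | $N(0,\Gamma_r)$ |

By Lemma 6.1, the record has the same law under both hypotheses after averaging over $\theta$.

Condition on $|q|\le(\log n)^{-1/4}$ in every block. The spherical cap bound $P(|q|>t)\le2e^{-(b+1)t^2/2}$ shows that this event has probability $1-o(1)$. The two averaged laws then differ by $o(1)$ in total variation.

*The networks.* Replace $x_3$ by $Ox_3$ on blocks of type 0, and $x_1$ by $Ox_1$ on blocks of type 1. Under either hypothesis, each block becomes $b$ independent copies of a three-dimensional Gaussian vector. Its covariance is continuous in $q$ and nonsingular for $|q|\le1/2$. This gives a bound $\beta$ depending only on $r$. Property 3 follows from the block structure.

Under hypothesis 0, $w=\sqrt{(1-q)/(1+q)}\,Ox_3$. The network is thus an LDG whose only edges are $3\to1$ and $3\to2$, so nodes 1 and 2 are not kins.

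Under hypothesis 1, node 3 is independent of the others. Regressing $x_2$ on $x_1$ gives an LDG with the single edge $1\to2$. In the rotated coordinates, the correlation of nodes 1 and 2 is $r+o(1)$ on blocks of both types. Therefore

$$J_{21}^{(n)}=(p_0+p_1)a_1+o(1)>J,$$

uniformly in $\theta$. This proves property 2.

*Reduction to finite classes.* Let $Q$ be the law obtained with $q=0$, using hypothesis 1 on blocks of type 0 and hypothesis 0 on blocks of type 1. It does not depend on the matrices $O$, and the rotations above preserve it.

Let $P_\theta$ be the law of the record under hypothesis $k$. Under $P_\theta$, the variable $\log(dP_\theta/dQ)$ is a sum of at most $n$ independent terms of bounded variance. Their means are continuous in $q$. At $q=0$ they vanish outside the blocks of type $k$. On those blocks they are mutual informations:

- For $k=0$, the mean is that between $x_3$ and $(x_1,x_2)$, namely $\frac12\log(1+\frac{2r}{1-r})=a_0$.
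- For $k=1$, it is that between $x_1$ and $x_2$, namely $a_1$.

The total mean is $p_ka_kn+o(n)$, uniformly in $\theta$. Choose $h'$ with $p_ka_k<h'<h_k$. Chebyshev's inequality gives $P_\theta(dP_\theta/dQ>e^{h'n})\to0$ uniformly.

Lemma 6.2 with $M=\lfloor e^{h_kn}\rfloor$ now supplies a class $\mathcal N_k$ with a mixture within $o(1)$ of the averaged law under hypothesis $k$. These two finite mixtures are within $o(1)$ of each other, which proves properties 1 and 4. ■

### C. Drivers of Positive Entropy

*Theorem 6.2:* Every driver of entropy $h>0$ drives two LDGs on two nodes, with independent noises, $\beta=3$ and an absolute $\sigma$, such that:

1. the first has no edge;
2. the second has $J_{21}\ge\min(h,1)/7$ for almost every $\omega$;
3. their outputs have the same law when $\omega$ is drawn from $\mu$.

Consequently, no sequence of tests is consistent for both at almost every $\omega$.

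*Proof:* For $N\ge1$, consider the stationary chain that counts down to zero and then restarts at $N-1$ or $N$ with equal probability. At each visit to zero it draws a fair sign. This is an irreducible aperiodic finite Markov chain. It visits zero with frequency $1/(N+\frac12)$, and its entropy is $g_N=2\log2/(N+\frac12)$.

Take the least $N$ with $g_N<h$. Since $g_1>3/5$ and $g_N\ge\frac35g_{N-1}$ for $N\geq2$, we have $g_N\ge\frac35\min(h,1)$.

An irreducible aperiodic finite Markov shift is isomorphic to a Bernoulli shift [19]. An ergodic system has every Bernoulli shift of smaller entropy as a factor [20]. The chain can therefore be realized as a measurable function of $S^t\omega$. Let $\xi(t)$ be its sign at visits to zero, and $0$ at other times.

With independent fair signs $\zeta_1(t),\zeta_2(t),\zeta_3(t)$, define the two networks by

$$x_1=\zeta_1,\quad x_2=|\xi|\zeta_3+\zeta_2\qquad\text{and}\qquad x_1=\zeta_1,\quad x_2=\xi x_1+\zeta_2.$$

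Their covariance eigenvalues lie in $[\frac{3-\sqrt5}2,\frac{3+\sqrt5}2]$, and both are regular by Lemma 2.1. The first has no edge.

In the second, observing $x_1$ reduces the error variance of $x_2$ from 2 to 1 whenever $\xi\ne0$. Hence

$$J_{21}=\frac{\log2}{2(N+\frac12)}=\frac{g_N}4\ge\frac{\min(h,1)}7.$$

Given $|\xi|$, the signs of $\xi$ are independent and fair. So $(\zeta_1,\xi\zeta_1)$ and $(\zeta_1,|\xi|\zeta_3)$ have the same law, which proves property 3. If tests were consistent for both networks, their probability of declaring an edge under this common law would tend to both 0 and 1. ■

## VII. CONCLUSIONS

Kin reconstruction by Wiener filtering does not require a period. Consider the well-conditioned, regular networks modulated by a given ergodic driver. Links of arbitrarily small positive information rate can be told from absent ones, from a single record and for almost every initial state, if and only if the driver has zero entropy. For entropy $0<h\le1$, and fixed bounds $\beta,\sigma$ large enough to admit the example of Theorem 6.2, the smallest resolvable rate is of order $h$.

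For Gaussian model families of entropy rate $h$, the worst-case finite-record threshold is exactly $2h$. That converse uses memory $\log^2n$ and a condition number that grows as the threshold is approached. The best constant for a fixed condition number, or for Gaussian networks with a fixed driver, is not determined here.
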